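# The Worst-Case Gap Between Sequential and Batch Sampling of Long Tweets

Claude

*Autonomous unpublished manuscript*

## Abstract

Palguna et al. (2015) analyzed Tweet samples drawn with replacement, which they call batch sampling. They observed that sequential sampling performs about as well at the same sample size, and left its analysis open. We determine, up to absolute constants, how far apart the two success probabilities can be at equal sample size when Tweets are long. Suppose that Tweets have at most $L$ words, at most a fraction $p\le 1/4$ of them is sampled, and the frequency threshold $\theta$ and accuracy $\epsilon$ are at most $1/10$. Suppose also that $p\log(1/p)$ is at most a small constant times $\theta$, and that $L$ is at least a fixed power of $1/p$. For frequent noun mining, the largest gap is then of order

$$\min\left\{1,\ \frac{p\log L}{\theta\epsilon},\ \log L\sqrt{\frac{p}{\theta\log(1/p)}}\right\}.$$

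We also find the exact order for dominant sentiment preservation when, in addition, $p\log(1/p)\log L\le1$. The lower bounds come from universes in which sequential sampling is the better algorithm. The upper bounds come from a comparison of sampling with and without replacement that depends only logarithmically on the dimension.

## 1 Introduction

Studies of Twitter usually work with a sample, so it matters whether the sample identifies the right keywords and the right opinions about them. [Palguna *et al.*, 2015] gave sample sizes that suffice for these tasks when Tweets are drawn with replacement. A streaming service is more likely to pass over the Tweets once and keep each with a small probability. Their experiments suggested that only the number of samples matters, and not which of the two algorithms produces them.

We ask how far this observation extends, and how much can be gained by switching algorithms. There is a natural guess. Sampling a fraction $p$ without replacement multiplies every covariance by about $1-p$. For Gaussian vectors, this changes the probability of meeting $d$ linear constraints by $O(p\log d)$. For fixed $\theta$, one would therefore expect the algorithms to agree until $\log L$ is of order $1/p$.

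The guess is wrong. Our results compare the algorithms at equal sample size and are as follows.

a) Under assumption (A) of Section 3, which requires a small sampling rate and long Tweets, we find the order of the largest gap for frequent noun mining (Theorem 1). Take $\theta$ fixed, $\epsilon\le\sqrt{p\log(1/p)/\theta}$ and $p\to0$. The largest gap tends to zero exactly when $\log L=o(\sqrt{\log(1/p)/p})$. Far above this threshold, the success probability can tend to one for sequential sampling and to zero for batch sampling.

b) Under (A) and $p\log(1/p)\log L\le1$, we find the order of the largest gap for dominant sentiments (Theorem 2). It grows more slowly once $\log L$ exceeds $1/\theta$, because all nouns in a Tweet share one sentiment.

c) The upper bound applies beyond Tweets. For $d$ bounded statistics with variances of constant order, the gap is $O(\log(2d/p)\sqrt{p/\log(1/p)})$. This holds for every sample size and all correlations (Corollary 1).

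Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat frequent nouns and dominant sentiments. Section 6 describes the extremal universes. The main proofs are in the Appendix.

## 2 Related Work

Sufficient sample sizes for frequent itemsets were given by [Chakaravarthy *et al.*, 2009] and [Riondato and Upfal, 2012]. Bounds proved through moment generating functions remain valid without replacement [Hoeffding, 1963], and [Serfling, 1974] added a finite population correction. These results bound each failure probability separately. They do not show that the two probabilities are close.

A direct comparison is due to [Diaconis and Freedman, 1980]. For a population with $r$ types, the total variation distance is at most $rp$. Here a type is a set of nouns, so $r$ can be as large as the universe. For the related Poisson approximation, [Götze and Zaitsev, 2021] give the bound $c(d)p$ on polyhedra with $d$ faces, with $c(d)$ unspecified. The finite population central limit theorems of [Wang and Li, 2021] cover convex sets, but need a nonsingular covariance and are not logarithmic in the dimension.

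Logarithmic dependence is known for Gaussian approximation of sums of $K$ *independent* vectors [Chernozhukov *et al.*, 2013]. For bounded summands, the optimal error $K^{-1/2}\log^{3/2}d$ was obtained recently [Aronow and Lopatto, 2026; Chernozhukov *et al.*, 2026]. That error does not decrease with $p$. At the sample size where our gap is largest, the gap is smaller than this error by a factor of order $\log(1/p)$, so we compare the algorithms directly. We know of no earlier sharp bound in this regime.

Several ingredients are borrowed. Smoothing a maximum by a log-sum-exp function follows [Chernozhukov *et al.*, 2013]. Exploiting the low complexity of a set of gradients is an idea of [Chatterjee and Dembo, 2016] and [Eldan, 2018]. Lemma 1 is a finite population relative of the anti-concentration results of [Nazarov, 2003], [Kane, 2014] and [O'Donnell *et al.*, 2019].

## 3 Problem Formulation

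The universe is $[N]=\{1,\dots,N\}$. Each Tweet is positive, negative or neutral, and contains at most $L$ nouns. We identify a noun $w$ with the set of Tweets containing it. Its frequency is $f_w=|w|/N$, so $\sum_wf_w\le L$. The fraction of $w$ with sentiment $s$ is $f_{w,s}$. A sample of size $K$ is a vector $y$ of multiplicities with $\sum_iy_i=K$.

*Batch sampling* makes $K$ independent uniform draws. *Sequential sampling* keeps each Tweet independently with a common probability. To compare them at equal size, we condition the sequential sample on having size $K$. It is then a uniformly random $K$-subset of $[N]$. For a given universe and notion of success, let

$$\mathrm{gap}=\big|\mathbb P_{\rm seq}\{\text{success}\}-\mathbb P_{\rm bat}\{\text{success}\}\big|.$$

We always take $K/N\le p\le1/4$. A batch sample conditioned on having no repeats is a uniform $K$-subset, so

$$\mathrm{gap}\le K^2/N\le pK.\tag{1}$$

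Logarithms are natural, and we write

$$n=\theta K,\qquad \ell=2\log L,\qquad b=\log(1/p),\qquad \delta=\sqrt{pb/\theta}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. Our two theorems assume

$$0<\theta,\epsilon\le 1/10,\qquad p\log(1/p)\le c_0\theta,\qquad L\ge p^{-C_0},\tag{A}$$

where $c_0$ is a sufficiently small absolute constant and $C_0$ is a sufficiently large one.

## 4 The Gap for $\theta$-frequent Nouns

Following [Palguna *et al.*, 2015], a sample succeeds if both of these hold:

- Every noun with $f_w\ge\theta$ has sample frequency above $(1-\epsilon/2)\theta$.
- Every noun with $f_w<(1-\epsilon)\theta$ has sample frequency below $(1-\epsilon/2)\theta$.

We first study a more general notion of success. A *linear criterion* consists of rows $a_1,\dots,a_d:[N]\to[-1,1]$ and real thresholds $t_1,\dots,t_d$. A sample succeeds if

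$$\phi(y):=\max_{w\le d}\Big(\sum_iy_ia_w(i)-t_w\Big)<0.$$

We call the criterion *regular* if, with moments taken over a uniform Tweet,

$$\mathbb E a_w^2\le\theta,\qquad \operatorname{Var}a_w\ge\theta/40,\qquad p\le\theta/1000,\qquad \ell\ge\log(2d/p).$$

In statements about regular criteria, $\theta\le1$ and $\ell$ may be any numbers satisfying these conditions, and (A) is not needed.

For $0\le\nu\le K$, the *hybrid sample* $H_\nu$ consists of $\nu$ draws without replacement together with $K-\nu$ independent uniform draws. Thus $H_0$ is the batch sample and $H_K$ is the sequential sample.

**Lemma 1.** *For a regular criterion, every $\nu$ and every $r\ge1$,*
$$\mathbb P\{|\phi(H_\nu)|\le r\}\le Cr\sqrt{\ell/n}.$$

*Proof.* See Appendix 8.2. □

**Lemma 2.** *Consider a regular criterion with $n\ge\ell$. Suppose that $\mathbb P\{|\phi(H_\nu)|\le r\}\le\kappa r$ for all $\nu$ and all $r\ge1$. Then, for every $\beta>0$,*

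$$\mathrm{gap}\lesssim\kappa pK,\tag{2}$$

$$\mathrm{gap}\lesssim p+\kappa\big(1+\ell/\beta+pe^{2\beta}\sqrt{n\ell}\big),\tag{3}$$

$$\mathrm{gap}\lesssim p+\kappa\sqrt{pK\ell/b}.\tag{4}$$

*Proof.* See Appendix 8.3. □

The factor $p$ in front of $e^{2\beta}$ lets us take $\beta$ of order $\log(1/p)$. This is the source of the logarithm in our bounds.

**Corollary 1.** *For every regular criterion and every sample size $K\le pN$,*

$$\mathrm{gap}\lesssim\min\Big\{\ell\sqrt{\frac{p}{\theta b}},\ \ p\ell+\frac{\ell^{3/2}}{\sqrt n}\Big\}.$$

*Proof.* For $n\ge\ell$, insert Lemma 1 in (4), and in (3) with $\beta=1$. For $n<\ell$, the second bound exceeds one. The first follows from (1) if $pb\le\theta$, and is at least $\ell/b\ge1$ otherwise. □

Let $\Gamma_{\rm freq}$ be the supremum of the gap for frequent noun mining, over all universes and all $K\le pN$.

**Theorem 1.** *Under (A),*

$$\Gamma_{\rm freq}\asymp\min\left\{1,\ \frac{p\log L}{\theta\epsilon},\ \log L\sqrt{\frac{p}{\theta\log(1/p)}}\right\}.$$

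*The lower bound is attained with sequential sampling as the better algorithm. If $p\to0$ and the last two entries of the minimum tend to infinity, there are universes and sample sizes for which the success probability tends to one under sequential sampling and to zero under batch sampling.*

*Proof.* See Appendices 8.5 and 8.7. □

## 5 The Gap for Dominant Sentiments

A sentiment is *dominant* for a noun if it occurs with that noun strictly more often than each other sentiment. A sample succeeds if every noun with $f_w\ge\theta$ that has a dominant sentiment in the universe has the same dominant sentiment in the sample. Let $\Gamma_{\rm dom}$ be the supremum of the corresponding gap.

All rows that compare a given ordered pair of sentiments share a sign pattern. They therefore move together with the overall mood of the sample, which gives a second anti-concentration bound.

**Lemma 3.** *Consider a regular criterion with $n\ge C\ell$, for a sufficiently large $C$. Suppose there is a map $\sigma:[N]\to\{-1,0,1\}$ such that each $a_w(i)$ is zero or has sign $\sigma(i)$. Suppose also that the positive and negative parts of each row have mean at least $\theta/20$. Then, for all $\nu$ and all $r\ge1$,*
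$$\mathbb P\{|\phi(H_\nu)|\le r\}\le Cr/\sqrt{\theta n}.$$

*Proof.* See Appendix 8.4. □

**Theorem 2.** *Under (A), if also $p\log(1/p)\log L\le1$, then*

$$\Gamma_{\rm dom}\asymp\min\left\{1,\ \log L\sqrt{\frac{p}{\theta\log(1/p)}},\ \frac1\theta\sqrt{\frac{p\log L}{\log(1/p)}}\right\}.$$

*The lower bound is attained with sequential sampling as the better algorithm.*

*Proof.* See Appendices 8.5 and 8.7. □

## 6 Universes That Separate the Algorithms

A batch sample has on the order of $pK$ repeated Tweets. Naming one of them takes only $O(\log(1/p))$ bits when a whole set of about $pK$ Tweets is named at once. We can therefore afford a noun for every possible set of repeats, and some noun always profits from them.

### 6.1 Description of the Universes

Give each Tweet a sign $\sigma_i=\pm1$, standing for positive or negative sentiment. The *score* of a set $w$ in a sample $y$ is $\sum_{i\in w}\sigma_iy_i$. The parameters are as follows.

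| | Theorem 1 | Theorem 2 |
|---|---|---|
| $\eta$ | $\max\{\epsilon,\delta\}$ | $\delta$ |
| Signs | all positive | half positive, half negative |
| $q_+$ | $(1-2\eta)\theta$ | $\theta$ |
| $q_-$ | not used | $(1+4\eta)\theta$ |
| $\tau$ | $\lceil(1-\epsilon/2)n\rceil$ | $0$ |

For a small absolute constant $\gamma$, put

$$K=\Big\lceil\frac{\gamma\ell}{\theta\eta^2}\Big\rceil,\qquad N=2\Big\lceil\frac K{2p}\Big\rceil,\qquad k=\Big\lfloor\frac{\ell}{12b}\Big\rfloor .$$

Choose $M\le\sqrt L$ independent random sets, called *cores*. The value of $M$ is fixed in Appendix 8.7. Each core contains each Tweet independently, with probability $q_+$ or $q_-$ according to its sign.

There is one noun $A\cup I$ for every core $A$ and every set $I$ of $k$ positive Tweets. We will check that there are at most $L$ nouns. We will also check that, for most choices of the cores, a sample succeeds exactly when every noun has score below $\tau$.

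### 6.2 The Effect of Repeated Tweets

Let $K_+$ be the number of positive draws in a sample, and let $t=\tau-k$. With independent binomials, define

$$B(K_+)=\mathbb P\{\mathrm{Bin}(K_+,q_+)-\mathrm{Bin}(K-K_+,q_-)\ge t\},\qquad X=-M\log(1-B(K_+)).$$

Let $\rho$ be the number of draws that land on repeated Tweets. Let $J$ be the number of distinct repeated positive Tweets, and let $j=\min\{J,k\}$. A sample is *typical* if $\rho\le\eta n/100$ and, for Theorem 2, also $|K_+-K/2|\le\eta K/10$.

**Lemma 4.** *Assume (A). Fix a sample $y$, and let $\pi(y)$ be the probability over the cores that every noun has score below $\tau$. If $y$ has no repeats, then $\pi(y)\ge e^{-X}$. If $y$ is typical, then*
$$\pi(y)\le\exp(-e^{c_1\eta j}X)+p,$$
*where $c_1>0$ is an absolute constant.*

*Proof.* See Appendix 8.6. □

### 6.3 Comparison with the Gaussian Prediction

Corollary 1 confirms the prediction $O(p\log d)$ for regular criteria as $K\to\infty$. The larger gap occurs at moderate sample sizes. When $\epsilon\ge\delta$, our example for Theorem 1 has $K\asymp\log L/(\theta\epsilon^2)$. This is the order prescribed by Lemma 2 of [Palguna *et al.*, 2015] for a constant failure probability.

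## 7 Conclusion

For long Tweets and small sampling rates, the sample size does not determine performance. Under (A), and one further condition for sentiments, we have found the exact order of the worst-case difference between the two algorithms. At high accuracy it is governed by $\sqrt{p/\log(1/p)}$ rather than by $p$.

Our examples need far more words per Tweet than real Tweets have, so they do not contradict the experiments of Palguna et al. They limit what a general guarantee in terms of $L$ can say. We have not determined the gap for $L<p^{-C_0}$, or for the restoration of entire sentiment distributions.

## 8 Appendix: Proofs

### 8.1 Standard Tools

We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

**(T1)** The expectation of a continuous convex function of a sum of vectors is no larger without replacement than with replacement [Hoeffding, 1963, Theorem 4, whose proof applies to vectors]. Hence the Chernoff and Bernstein inequalities hold for hybrid samples. In particular, a centered sum of at most $K$ draws of a function with $|a|\le1$ and $\mathbb Ea^2\le\theta$ has $L^\ell$ norm $\lesssim\sqrt{n\ell}+\ell$. The same holds for the largest absolute value among $d\le e^\ell$ such sums.

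**(T2)** Let $\xi_j$ be i.i.d., let $\varepsilon_j$ be independent uniform signs, and let $\mathcal U$ be a bounded class of functions. If $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$, then

$$\Big\|\sup_{u\in\mathcal U}\Big|\sum_j\big(\psi(u(\xi_j))-\mathbb E\psi(u(\xi_j))\big)\Big|\Big\|_\ell\le4\lambda\Big\|\sup_{u\in\mathcal U}\Big|\sum_j\varepsilon_ju(\xi_j)\Big|\Big\|_\ell .$$

This is symmetrization followed by contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12].

**(T3)** A sum of independent Bernoulli variables has a log-concave mass function, and hence a log-concave tail. Its modes lie within one of its mean [Darroch, 1964].

### 8.2 Proof of Lemma 1

We may assume $n\ge C\ell$ with $C$ large, since otherwise the claim is trivial.

Draw pairs $(\xi_j,\xi_j')$ for $j\le K$. The first $2\nu$ entries are drawn without replacement, and the rest are independent and uniform. The $\xi_j$ form $H=H_\nu$, and the $\xi_j'$ form a sample with the same law. Swapping the entries of one pair preserves the joint law. Put $\Delta_{wj}=a_w(\xi_j)-a_w(\xi_j')$.

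*A lower tail bound.* Suppose $\chi:[N]^2\to[0,4]$ vanishes on the diagonal and has average at least $\theta/20$. Given the earlier pairs, at most $2K$ Tweets are unavailable, and they occur in at most $4KN$ ordered pairs. So the conditional mean of $\chi(\xi_j,\xi_j')$ is at least $\theta/20-16p\ge\theta/40$. The conditional mean of $e^{-\chi/4}$ is then at most $e^{-\theta/320}$. Markov's inequality gives

$$\mathbb P\Big\{\sum_j\chi(\xi_j,\xi_j')\le n/160\Big\}\le e^{-n/640}.\tag{5}$$

*One swap.* Fix $j$, and let $H'$ be the sample obtained by swapping pair $j$. Write $\phi=\phi(H)$ and $\phi'=\phi(H')$. Let $W$ and $W'$ be the first rows attaining these maxima. Put $x=\Delta_{Wj}$, $x'=\Delta_{W'j}$ and $v=\phi-\phi'$. Evaluating each maximizing row at the other sample gives

$$-2\le x'\le v\le x\le2.$$

Let $G(s)=\min\{\max\{s+r+2,0\},2r+4\}$. This function is nondecreasing, lies in $[0,6r]$, and has slope one on $[-r-2,r+2]$. By swap symmetry,

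$$2\mathbb E[G(\phi)x]=\mathbb E[G(\phi)x-G(\phi')x']\ge\mathbb E\big[G(\phi)(x-v)+(G(\phi)-G(\phi'))v\big].$$

The last integrand is always nonnegative. When $|\phi|\le r$, it is at least

$$2(x-v)+v^2\ge(x-v)^2/2+v^2\ge x^2/3.$$

*Summing.* Summing over $j$ and using (T1), we get

$$\mathbb E\Big[\mathbf 1\{|\phi|\le r\}\sum_j\Delta_{Wj}^2\Big]\le36r\,\mathbb E\max_w\Big|\sum_j\Delta_{wj}\Big|\lesssim r\sqrt{n\ell}.$$

The function $(a_w(i)-a_w(i'))^2$ has average $2\operatorname{Var}a_w\ge\theta/20$. By (5), $\sum_j\Delta_{wj}^2\ge n/160$ for all $w$, except with probability $de^{-n/640}\lesssim1/\sqrt n$. The lemma follows. □

### 8.3 Proof of Lemma 2

Fix $\nu<K$. Let $V$ consist of a uniform $\nu$-subset $S$ together with $K-\nu-1$ independent uniform draws. Adding a uniform Tweet to $V$ gives $H_\nu$. Adding a uniform Tweet from outside $S$ gives $H_{\nu+1}$. Hence, for every function $f$,

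$$\mathbb Ef(H_\nu)-\mathbb Ef(H_{\nu+1})=\frac1{N-\nu}\,\mathbb E\sum_i\Big(\mathbf 1_S(i)-\frac\nu N\Big)\big(f(V+e_i)-f(V)\big),\tag{6}$$

where $e_i$ is the $i$th unit vector. Adding a Tweet changes $\phi$ by at most one, so $\mathbb P\{|\phi(V)|\le r\}\le2\kappa r$ for $r\ge1$.

*Proof of (2).* Take $f=\mathbf 1\{\phi<0\}$. The sum in (6) vanishes unless $|\phi(V)|\le1$, and its absolute value is at most $2K$. Summing over $\nu$ gives (2).

*Proof of (3).* Let $r=1+\ell/\beta+p/\kappa$, and define

$$F(y)=\frac1\beta\log\sum_w\exp\Big(\beta\Big(\sum_iy_ia_w(i)-t_w\Big)\Big).$$

Then $\phi\le F\le\phi+r$. Choose a smooth $g:\mathbb R\to[0,1]$ that equals one on $(-\infty,-r]$, equals zero on $[r,\infty)$, and satisfies $|g''|\le C/r^2$. The function $f=g\circ F$ equals $\mathbf 1\{\phi<0\}$ unless $|\phi|\le2r$. Therefore

$$\mathrm{gap}\le4\kappa r+|\mathbb Ef(H_0)-\mathbb Ef(H_K)|.\tag{7}$$

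We next describe the increments of $F$. Put

$$u_w(i)=\frac{e^{\beta a_w(i)}-1}{\beta e^\beta},\qquad h(x)=\frac1\beta\log(1+\beta e^\beta x).$$

Then $|u_w|\le|a_w|$ and $h(0)=0$. On the interval where $|h|\le1$, which contains all values of the $u_w$, we have $0<h'\le e^{2\beta}$. Extend $h$ by constants outside this interval.

Let $\mathcal U$ be the convex hull of $u_1,\dots,u_d$. The quantity $e^{\beta(F(V+e_i)-F(V))}$ is a weighted average of the numbers $e^{\beta a_w(i)}$, with weights that do not depend on $i$. So there is $u\in\mathcal U$, depending on $V$, such that

$$F(V+e_i)-F(V)=h(u(i))\quad\text{for all }i.$$

The sum in (6) is thus $D(F(V),u)$, where

$$D(s,u)=\sum_i\Big(\mathbf 1_S(i)-\frac\nu N\Big)\big(g(s+h(u(i)))-g(s)\big).$$

This vanishes for $|s|\ge2r$. Setting $Y_s=\sup_{u\in\mathcal U}|\partial_sD(s,u)|$, we obtain

$$|D(F(V),u)|\le\mathbf 1\{|\phi(V)|\le3r\}\int_{-2r}^{2r}Y_s\,ds.$$

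For fixed $s$, the derivative $\partial_sD(s,u)$ is the centered sum over $S$ of $\psi_s(u(i))$, where $\psi_s(x)=g'(s+h(x))-g'(s)$. This function vanishes at zero and is $Ce^{2\beta}/r^2$-Lipschitz.

Apply (T1) to replace $S$ by independent draws, and then apply (T2). The resulting supremum over $\mathcal U$ is attained at one of the $d$ functions $u_w$. The moment bound in (T1) gives

$$\|Y_s\|_\ell\lesssim e^{2\beta}r^{-2}\sqrt{n\ell}.$$

Since $\kappa r\ge p\ge e^{-\ell}$, we have $(6\kappa r)^{1-1/\ell}\lesssim\kappa r$. Hölder's inequality now yields

$$\mathbb E|D(F(V),u)|\lesssim\kappa r\cdot r\cdot e^{2\beta}r^{-2}\sqrt{n\ell}=\kappa e^{2\beta}\sqrt{n\ell}.$$

Sum (6) over $\nu$, using $\sum_\nu1/(N-\nu)\le2p$, and substitute in (7). This proves (3).

*Proof of (4).* Take $\beta=b/8$ and note that $\ell/b\ge1$. Bounds (2) and (3) together give

$$\mathrm{gap}\lesssim p+\kappa\min\{pK,\ell/b\}+\kappa p^{3/4}\sqrt{n\ell}.$$

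The minimum is at most $\sqrt{pK\ell/b}$. Also $p^{3/4}\sqrt{n\ell}\lesssim\sqrt{pK\ell/b}$, because $n\le K$ and $p^{1/4}\sqrt b\lesssim1$. □

### 8.4 Proof of Lemma 3

Use the notation of Appendix 8.2, and let $\zeta_j=\operatorname{sign}(\sigma(\xi_j)-\sigma(\xi_j'))$. The common sign pattern gives $\zeta_j\Delta_{wj}\ge0$ for every $w$. Since $x'\le v\le x$, we also have $\zeta_jv\ge0$. By swap symmetry,

$$2\mathbb E[G(\phi)\zeta_j]=\mathbb E[(G(\phi)-G(\phi'))\zeta_j],$$

and the last integrand is nonnegative. If $|\phi|\le r$ and $\zeta_j=-1$, it equals $-v$, which is at least $|\Delta_{Wj}|$.

Swap symmetry also shows that the $\zeta_j$ are orthogonal, so $\mathbb E|\sum_j\zeta_j|\le\sqrt K$. Define $\chi_w(i,i')=|a_w(i)-a_w(i')|\,\mathbf 1\{\sigma(i)<\sigma(i')\}$. Summing over $j$ gives

$$\mathbb E\Big[\mathbf 1\{|\phi|\le r\}\sum_j\chi_W(\xi_j,\xi_j')\Big]\le12r\sqrt K.$$

The average of $\chi_w$ is $\mathbb Ea_w^+\,\mathbb P\{\sigma<1\}+\mathbb Ea_w^-\,\mathbb P\{\sigma>-1\}$. The two probabilities sum to at least one, so this average is at least $\theta/20$. Applying (5) to every $\chi_w$ gives

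$$\mathbb P\{|\phi|\le r\}\lesssim r\sqrt K/n+1/\sqrt n\lesssim r/\sqrt{\theta n}.\qquad\square$$

### 8.5 Upper Bounds in Theorems 1 and 2

We have $\ell\sqrt{p/(\theta b)}=p\ell/(\theta\delta)$. So, apart from the minimum with one, the two theorems assert the orders

$$\frac{p\ell}{\theta\max\{\epsilon,\delta\}}\qquad\text{and}\qquad\frac{p\ell}{\theta\delta\sqrt{1+\theta\ell}}.\tag{8}$$

Both are $\gtrsim p\ell/\theta$. For the second, this uses $\delta^2(1+\theta\ell)=\delta^2+pb\ell\le3$. Hence (1) settles the case $n\le C\ell$, and additive errors of order $p$ are harmless. From now on, $n\ge C\ell$ with $C$ large.

*Frequent nouns.* Let $\tau=\lceil(1-\epsilon/2)n\rceil$. Under either algorithm, a noun with $f_w<\theta/8$ fails with probability at most

$$\binom K\tau f_w^\tau\le(4f_w/\theta)^\tau\le(8f_w/\theta)2^{-\tau}.$$

These probabilities sum to at most $(8L/\theta)2^{-\tau}\le p$. There are at most $L/\theta$ nouns with $f_w>2\theta$, and each fails with probability at most $e^{-cn}$. Discarding both groups changes the gap by $O(p)$.

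At most $8L/\theta$ constraints remain, and if none remains we are done. Each has a row $\pm\frac12\mathbf 1_w$ with $\theta/8\le f_w\le2\theta$. By (A), they form a regular criterion, so Corollary 1 gives $\mathrm{gap}\lesssim p\ell/(\theta\delta)$.

If $n\le C\ell/\epsilon^2$, then Lemma 1 and (2) give $\mathrm{gap}\lesssim p\sqrt{n\ell}/\theta\lesssim p\ell/(\theta\epsilon)$. Otherwise, each remaining noun fails with probability at most $e^{-c\epsilon^2n}$, so both algorithms fail with probability $O(p)$.

*Dominant sentiments.* Consider a noun $w$ with $f_w\ge\theta$ and dominant sentiment $s^*$. For each other sentiment $s$, define a row with threshold zero. It equals $\sqrt{\theta/f_w}$ on the Tweets of $w$ with sentiment $s$, equals $-\sqrt{\theta/f_w}$ on those with sentiment $s^*$, and is zero elsewhere. There are at most $2L/\theta$ rows, each with mean square at most $\theta$.

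Note that $f_{w,s^*}\ge1/3$. If $f_{w,s}<f_{w,s^*}/2$, the row has mean at most $-\theta/6$, so it fails with probability at most $e^{-cn}$. We discard these rows at a total cost of $O(p)$.

Every remaining row has $f_{w,s}\ge1/6$. Its positive and negative parts therefore have mean at least $\theta/6$. Since its mean is negative, its variance is at least the mean square of its positive part, which is $\theta f_{w,s}\ge\theta/6$. So the criterion is regular.

Divide the rows into six groups according to $(s,s^*)$. Lemma 3 applies to each nonempty group, and $\phi$ always equals one of the group maxima. Together with Lemma 1, this allows

$$\kappa\asymp\sqrt{\min\{\ell,1/\theta\}/n}.$$

Inequality (4) now gives the second order in (8). □

### 8.6 Proof of Lemma 4

Put $m=\eta^2n$ and $\mu=pK$. In this subsection and the next, the constants $c,C$ do not depend on $\gamma$, $c_0$ or $C_0$. We choose $\gamma\le1/48$ small, then $c_0$ small, and then $C_0$ large. The definitions give

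$$\eta\le\tfrac1{10},\qquad\gamma\ell\le m\le2\gamma\ell,\qquad\mu\le k\le\frac{\eta n}{2000},\qquad\log(K+1)\le m.\tag{9}$$

Indeed, $\mu\le2\gamma\ell/b$ because $\eta\ge\delta$. Also $k/(\eta n)\le1/(120\gamma b)$ and $K\le\ell/p$. Moreover, $m/b\ge2\gamma C_0$ is as large as we wish.

*Tail estimates.* Let $Z=Z_+-Z_-$, where $Z_+\sim\mathrm{Bin}(K',q_+)$ and $Z_-\sim\mathrm{Bin}(K'',q_-)$ are independent, $K'\ge K/3$ and $K'+K''\le K$. For Theorem 1, $K''=0$. Write $Q(z)=\mathbb P\{Z\ge z\}$. We claim that, for integers $z$ with $\eta n\le z-\mathbb EZ\le3\eta n$,

$$e^{-Cm}\le Q(z)\le e^{-cm},\tag{10}$$

$$e^{c\eta}\le Q(z-1)/Q(z)\le e^{C\eta},\tag{11}$$

$$Q(z-1)-2Q(z)+Q(z+1)\ge0.\tag{12}$$

The upper bound in (10) is Bernstein's inequality, since $\operatorname{Var}Z\le1.4n$.

We prove the lower bound in the wider range $\eta n\le z-\mathbb EZ\le4\eta n+1$. With probability at least $1/2$ we have $Z_-\le\lceil\mathbb EZ_-\rceil$. The integer $x=z+\lceil\mathbb EZ_-\rceil$ satisfies $0\le x-K'q_+\le5\eta n$ and $x\le K'$. The standard entropy bound for binomial probabilities, with relative entropy bounded by the $\chi^2$ divergence, gives

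$$\mathbb P\{Z_+=x\}\ge\frac1{K+1}\exp\Big(-\frac{(x-K'q_+)^2}{K'q_+(1-q_+)}\Big)\ge e^{-Cm}.$$

For (11), the quantity $\log(Q(z-1)/Q(z))$ is nondecreasing in $z$ by (T3). Let $z_0=\lfloor\mathbb EZ-\eta n\rfloor$, so that $Q(z_0)\ge1/2$ by Chebyshev's inequality. Averaging over $(z_0,z]$ bounds the quantity below by $(cm-\log2)/(5\eta n)\gtrsim\eta$. Averaging over $(z,z+\lceil\eta n\rceil]$ bounds it above by $Cm/(\eta n)=C\eta$.

Finally, (12) says that $\mathbb P\{Z=z-1\}\ge\mathbb P\{Z=z\}$, which follows from (T3).

For a typical sample, the table in Section 6.1 and (9) show that the variable $Z$ defining $B(K_+)$ satisfies

$$1.4\eta n\le t-\mathbb EZ\le2.3\eta n.\tag{13}$$

*Samples without repeats.* The score of $A\cup I$ exceeds that of $A$ by at most $k$. The cores have independent scores, each reaching $t$ with probability $B(K_+)$. Hence $\pi(y)\ge(1-B(K_+))^M=e^{-X}$.

*Typical samples.* Let $R$ be the set of repeated Tweets, and let $R_0\subseteq R$ consist of $j$ positive Tweets. Put $y'=y-\mathbf 1_{R_0}$. For a core $A$, write $\omega_i=\mathbf 1_A(i)$ and

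$$Z_0=\sum_{i:\,y_i=1}\sigma_i\omega_i,\qquad U=\sum_{i\in R}\sigma_iy_i'\omega_i.$$

Suppose at least $k$ distinct sampled positive Tweets lie outside $A$. Choose $I$ to consist of $k$ of them, including all of $R_0\setminus A$. The score of $A$ is $Z_0+U+|R_0\cap A|$, and $I$ adds at least $k+|R_0\setminus A|$. So $A\cup I$ has score at least $Z_0+U+j+k$.

Suppose instead that fewer than $k$ such Tweets lie outside $A$. For Theorem 1, some noun then contains the whole sample and has score $K\ge\tau$. For Theorem 2, the sample has at least $K/3$ distinct positive Tweets, so this case has probability at most $e^{-cK}$. Since $K\ge\gamma\ell/c_0$ there, it occurs for some core with probability at most $Me^{-cK}\le p$.

We conclude that

$$\pi(y)\le(1-B')^M+p,\qquad\text{where } B'=\mathbb P\{Z_0+U+j\ge t\}.$$

It remains to compare $B'$ with $B(K_+)$. Let $Q$ now be the tail of $Z_0$, which has at least $K/3$ positive terms. Its mean is within $\rho$ of the mean in (13). Hence (11) and (12) apply at all the points $t-u$ with $|u|\le\rho$, and every argument of $Q$ below is such a point.

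Obtain $U^*$ from $U$ by replacing each $y_i'\omega_i$ with a sum of $y_i'$ independent copies of $\omega_i$. Such a sum is an average of $y_i'$ variables, each distributed as $y_i'\omega_i$. Applying Jensen's inequality to one Tweet at a time, with (12), gives

$$B'=\mathbb EQ(t-j-U)\ge\mathbb EQ(t-j-U^*).$$

Let $Y\sim\mathrm{Bin}(j,q_+)$ be independent of the rest. Then $Z_0+U^*+Y$ has the distribution that defines $B(K_+)$. By (11),

$$B(K_+)=\mathbb EQ(t-Y-U^*)\le\mathbb E\big[e^{-c\eta(j-Y)}\big]B'=\big(q_++(1-q_+)e^{-c\eta}\big)^jB'\le e^{-c_1\eta j}B'.$$

The lemma follows from $1-xB\le(1-B)^x$ for $x\ge1$. □

### 8.7 Lower Bounds in Theorems 1 and 2

*The universe is admissible.* By (9), $N\le2\mu/p^2\le2k/p^2$. So

$$\binom Nk\le(2e/p^2)^k\le p^{-3k}\le\sqrt L.$$

There are therefore at most $L$ nouns in all, and at most $L$ in any Tweet.

Call the cores *balanced* if, for each sign, every core contains a number of Tweets within $\eta\theta N/10$ of its expectation. This fails with probability at most $4Me^{-cm/p}\le p$. Suppose the cores are balanced, and note that $k\le\eta\theta N/100$.

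- For Theorem 1, every noun has frequency below $(1-\eta)\theta\le(1-\epsilon)\theta$.
- For Theorem 2, every noun has frequency above $\theta$ and a dominant negative sentiment.

In both cases, a sample succeeds exactly when all scores are below $\tau$.

*Averaging over the cores.* A batch sample is typical with probability $1-O(p)$. Indeed, $\rho$ is at most twice the number of draws that repeat an earlier draw. That number is dominated by $\mathrm{Bin}(K,p)$, so by (9) it exceeds $\eta n/200$ with probability at most $2^{-\eta n/200}\le p$. For Theorem 2, the condition on $K_+$ fails with probability at most $2e^{-\eta^2K/50}\le p$.

The laws of $K_+$ under the two algorithms differ by at most $2p$ in total variation [Diaconis and Freedman, 1980, Theorem 4]. Since $X$ depends only on $K_+$, Lemma 4 shows that some balanced choice of cores satisfies

$$\mathbb P_{\rm seq}\{\text{success}\}-\mathbb P_{\rm bat}\{\text{success}\}\ge\mathbb E_{\rm bat}\big[e^{-X}-\exp(-e^{c_1\eta j}X)\big]-Cp.\tag{14}$$

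The integrand is nonnegative, so we may restrict the expectation to a convenient event.

*There are enough repeats.* Condition on a value $K_+\ge K/3$. Each positive Tweet is repeated with probability $\asymp p^2$, so $\mathbb EJ\asymp\mu$. Multinomial counts are negatively associated, so $\operatorname{Var}J\le\mathbb EJ$. By the Paley–Zygmund inequality, with conditional probability $\gtrsim\min\{1,\mu\}$ we have

$$j\ge j_0:=\lceil c_2\mu\rceil,$$

where $c_2\le1$ is a small absolute constant. If $\mu\to\infty$, this probability tends to one by Chebyshev's inequality. Put $\alpha=c_1\eta j_0$.

*Choosing $M$.* Let $\Lambda=1$ for Theorem 1, where $K_+=K$ is constant. Let $\Lambda=\sqrt{1+\theta\ell}$ for Theorem 2.

In the second case, $|K_+-K/2|\le\sqrt K$ with probability at least $3/4$, and (13) holds on this range. To compare consecutive values of $B$, let $Q$ be the tail of the sum of their $K-1$ common terms. Then

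$$B(K_++1)=Q(t)+q_+\big(Q(t-1)-Q(t)\big),$$
$$B(K_+)=Q(t)-q_-\big(Q(t)-Q(t+1)\big).$$

By (11), each step changes $\log B$ by at most $C\theta\eta$. Over the whole range, $\log B$ therefore varies by at most $C\theta\eta\sqrt K\le C\Lambda$.

In both cases, by the pigeonhole principle, there is a set $\mathcal K$ of these values of $K_+$ such that

$$\mathbb P_{\rm bat}\{K_+\in\mathcal K\}\gtrsim\min\{1,(1+\alpha)/\Lambda\}$$

and $\log B$ varies by at most $(1+\alpha)/2$ on $\mathcal K$. Let $B_0$ be the largest value of $B$ on $\mathcal K$, and take $M=\lfloor1/B_0\rfloor$. By (10), $B_0\le1/2$ and $M\le e^{Cm}\le\sqrt L$, provided $\gamma$ is small enough.

On $\mathcal K$ we have $\frac12e^{-(1+\alpha)/2}\le X\le2$. If also $j\ge j_0$, the integrand in (14) is at least

$$e^{-X}\big(1-e^{-(e^\alpha-1)X}\big)\gtrsim\min\{1,e^{\alpha/2}-e^{-\alpha/2}\}\ge\min\{1,\alpha\}.$$

The expectation in (14) is thus at least

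$$c\,\min\{1,\mu\}\,\min\{1,(1+\alpha)/\Lambda\}\,\min\{1,\alpha\}\gtrsim\min\{1,\eta\mu/\Lambda\}.$$

Now

$$\frac{\eta\mu}{\Lambda}\ge\frac{\gamma p\ell}{\theta\eta\Lambda}\ge\gamma p\sqrt\ell.$$

The last bound shows that the term $Cp$ in (14) is absorbed when $c_0$ is small and $C_0$ is large. The middle expression is $\gamma$ times the relevant quantity in (8). This proves both lower bounds.

*Complete separation.* Under the last hypothesis of Theorem 1, we have $\eta\mu\to\infty$. Hence $\alpha\to\infty$ and $\mathbb P_{\rm bat}\{j\ge j_0\}\to1$. Also $B=B(K)\to0$ by (10). Take instead $M=\lceil e^{-\alpha/2}/B\rceil$, which is again at most $\sqrt L$. Then $X\to0$ and $e^\alpha X\to\infty$, so the right side of (14) tends to one. □
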